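\documentclass[11pt]{amsart}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{geometry}
\usepackage[authoryear,round]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\cC}{\mathcal C}
\newcommand{\cD}{\mathcal D}
\newcommand{\cI}{\mathcal I}
\newcommand{\cL}{\mathcal L}
\newcommand{\cO}{\mathcal O}
\newcommand{\E}{\mathsf E}
\renewcommand{\P}{\mathsf P}
\newcommand{\R}{\mathbb R}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf 1}
\numberwithin{equation}{section}

\title[$C^1$ regularity of the American put]{A short proof of $C^1$ regularity for the American put\\ with stochastic interest rate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
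We consider the finite-maturity American put in a Black and Scholes market whose short rate is a diffusion, not perfectly correlated with the stock. Cai, De Angelis and Palczewski showed that, before maturity and in the interior of the state space, the option value is continuously differentiable jointly in time, interest rate and stock price. We give a short proof of their theorem. It covers the CIR model with arbitrary positive parameters, and non-degenerate short rates with Lipschitz coefficients under a square-integrability condition on the discount factor. Lipschitz continuity in time is inherited from the European put. Smooth fit then follows in all three variables at once: at a point of the stopping set, the local Lipschitz constant of the value minus the payoff is at most a fixed fraction of itself.
\end{abstract}

\maketitle

\section{Introduction}

The first derivatives of the price of an American option determine its hedge, and their continuity across the exercise boundary is a basic question of optimal stopping theory. For the put with finite maturity and a stochastic interest rate the question was settled by \citet[Thm.~3.5]{CDP}. They proved that the value is a $C^1$ function of time, interest rate and stock price, and used this to obtain a hedging portfolio and to characterise the exercise boundary. In this paper we give a simpler proof of the $C^1$ theorem; we do not revisit its applications. As in their work, the stock and the rate are not perfectly correlated. The rate is either a CIR process, with no Feller condition, or a non-degenerate diffusion with Lipschitz coefficients and a suitably integrable discount factor (Assumption \ref{ass}).

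The original proof \citep[Secs.~5--7, Apps.~A and B]{CDP} has four stages. Local Lipschitz continuity is shown first, using a rescaling of time and a separate comparison argument for the rescaled CIR process. Next, Gaussian bounds on transition densities and the Blumenthal zero-one law give probabilistic regularity of the exercise boundary. From this it is deduced that optimal stopping times depend continuously on the initial point. Finally, each of the three partial derivatives is treated by its own argument, and the one in the interest rate requires differentiating a localised stochastic flow.

We replace these stages with two estimates. The first says that the American put loses time value no faster than the European put, up to a locally bounded rate. The European price solves a linear equation and is therefore $C^1$, so the American price is locally Lipschitz in time. The second estimate concerns the Lipschitz constant $L(\delta)$ of the value minus the payoff on a small ball of radius $\delta$ around a point of the stopping set. It reads
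\[
L(\delta^3)\le(1-p)L(\delta)+C\delta,
\]
where $p>0$ is the Gaussian measure of a quadrant. Hence $L(0+)=0$, which is smooth fit in all variables. Density bounds, the zero-one law, convergence of stopping times and derivatives of flows are not needed. Besides elementary facts on stochastic differential equations we use two classical results, on which the original proof also relies: the martingale characterisation of the value, and solvability of a linear parabolic equation in a cylinder.

For a constant interest rate, smooth fit in the stock price is classical, see \citet{JLL} and \citet{Jacka}. A probabilistic theory of joint $C^1$ regularity was built by \citet{DP}. From their method of `lifting' Lipschitz continuity to differentiability, localised by \citet{CDP}, we take the idea of comparing two initial points through the martingale and supermartingale properties of the value. In those papers a fixed Lipschitz constant multiplies the probability of not having stopped yet, so that probability must be shown to vanish. Here the Lipschitz constant is taken on a shrinking ball and appears on both sides of the inequality, so the probability need only stay away from one. The monotonicity of the value and the resulting orthant inside the stopping set are also taken from \citet{CDP}; we include the short proof.

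Both estimates have relatives in the literature. Decay of oscillation under a cone condition is a standard device in the theory of partial differential equations, and \citet{PZ} apply it to difference quotients in time for the parabolic Signorini problem. Our second estimate is a probabilistic version of this device. The first uses the familiar principle that a Snell envelope is controlled by the finite variation part of the payoff (see, e.g., \citealp{JN}). It is close to the bounds on time increments through the local time at the strike, used for instance by \citet{JKO}.

Analytic methods have recently been applied to the put in the Heston model. \citet{NC} obtain continuity of the spatial gradient by penalisation and Sobolev estimates. \citet{JKO} prove joint $C^1$ regularity and smoothness of the boundary at positive variance, by combining an orthant property with the classification of blow-ups for obstacle problems. Their criterion asks for smooth coefficients and a strictly positive discount rate, neither of which is assumed here.

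Section \ref{sec:form} describes the model and the classical facts we use, and Section \ref{sec:main} states the results. Lipschitz continuity is proved in Section \ref{sec:lip} and continuous differentiability in Section \ref{sec:C1}. An appendix recalls the usual argument for interior regularity.

\section{Problem formulation}\label{sec:form}

Let $W$ and $B^0$ be independent Brownian motions, fix $\rho\in(-1,1)$ and put $B=\rho W+\sqrt{1-\rho^2}B^0$. Stopping times refer to the augmented filtration of $(B,W)$. Under the pricing measure $\P$ the stock price and the short rate satisfy
\begin{align}
dX_s&=r_sX_s\,ds+\sigma X_s\,dB_s, & X_0&=x\in\R_+:=(0,\infty),\label{eq:X}\\
dr_s&=\alpha(r_s)\,ds+\beta(r_s)\,dW_s, & r_0&=r\in\cI:=(\underline r,\overline r),\label{eq:r}
\end{align}
with $\sigma>0$. The interval $\cI$ may be unbounded. The endpoint $\overline r$ is never reached, and $\underline r$ is either never reached or reflecting. We fix a maturity $T>0$ and a strike $K>0$, and write
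\[
D_s:=e^{-\int_0^sr_u\,du},\qquad D^*:=\sup_{s\le T}D_s,\qquad M_s:=e^{\sigma B_s-\sigma^2s/2}.
\]
Thus $D_sX_s=xM_s$ is a martingale. The following assumption is in force throughout.

\begin{assumption}\label{ass}
One of the following holds.
\begin{itemize}
\item[(i)] $\cI=\R_+$, $\alpha(r)=\kappa(\theta-r)$ and $\beta(r)=\gamma\sqrt r$, where $\kappa,\theta,\gamma>0$.
\item[(ii)] $\alpha$ and $\beta$ are Lipschitz on $\cI$, $\beta>0$ on $\cI$, and $\E[(D^*)^2]$ is bounded as the initial rate ranges over any compact subset of $\cI$.
\end{itemize}
\end{assumption}

This is implied by Assumption 2.1 of \citet{CDP}, whose case (ii) also asks for $C^1$ coefficients, a moment of $D^*$ of order greater than two, and $\underline r\le0<\overline r$. In case (i) the rate is non-negative, possibly hitting zero, and $D^*=1$.

Equation \eqref{eq:r} has a pathwise unique strong solution. Let $(r_s)$ and $(r'_s)$ start from points $r\le r'$ of a compact subset of $\cI$. Then $r_s\le r'_s$ by pathwise uniqueness, and for $s\le T$
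\begin{equation}\label{eq:moments}
\E[r_s^2]\le C,\qquad
\begin{cases}
\E[r'_s-r_s]=e^{-\kappa s}(r'-r)&\text{in case (i)},\\[2pt]
\E[(r'_s-r_s)^2]\le C(r'-r)^2&\text{in case (ii)},
\end{cases}
\end{equation}
with $C$ uniform over the compact set. The equality follows by taking expectations in \eqref{eq:r}, and the inequalities from It\^o's formula and Gronwall's lemma. If in case (ii) reflection is imposed by adding a Skorokhod term to \eqref{eq:r}, nothing changes: that term contributes zero to $d(r_s-\underline r)^2$ and a non-positive amount to $d(r'_s-r_s)^2$.

The American and European put prices are
\[
v(t,r,x):=\sup_{\tau\le T-t}\E\big[D_\tau(K-X_\tau)^+\big],\qquad
v_e(t,r,x):=\E\big[D_{T-t}(K-X_{T-t})^+\big],
\]
where $\tau$ is a stopping time. We study them on $\cO:=[0,T)\times\cI\times\R_+$, which splits into the stopping set $\cD:=\{(t,r,x)\in\cO:v(t,r,x)=(K-x)^+\}$ and the continuation set $\cC:=\cO\setminus\cD$. For $z=(t,r,x)\in\cO$ let
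\[
Z_s:=(t+s,r_s,X_s),\qquad \tau_*:=\inf\{s\ge0:v(Z_s)=(K-X_s)^+\}.
\]
The discounted payoff is continuous, non-negative and dominated by the integrable variable $KD^*$. By the general theory of optimal stopping (\citealp[App.~D]{KS}; \citealp[Ch.~I, Sec.~2]{PS}), $D_sv(Z_s)$ is a supermartingale, and a martingale up to $\tau_*$. More precisely, every stopping time $\nu\le T-t$ satisfies
\begin{equation}\label{eq:DP}
v(z)\ge\E[D_\nu v(Z_\nu)],\qquad\text{with equality if }\nu\le\tau_*.
\end{equation}

The other classical fact we need is interior regularity for the linear pricing equation. By a \emph{cylinder} we mean a set $[t_1,t_2)\times\Delta$, where $\Delta\subset\R^2$ is an open disc.

\begin{lemma}\label{lem:int}
Let $f$ be continuous on a relatively open set $V\subseteq\cO$. Suppose that $f(z)=\E[D_\nu f(Z_\nu)]$ whenever $R$ is a cylinder with $\overline R\subset V$, $z\in R$, and $\nu$ is the exit time of $Z$ from $R$. Then $f\in C^1(V)$.
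\end{lemma}
\begin{proof}
See Appendix \ref{app}.
\end{proof}

\noindent\textbf{Notation.} Primed processes start from a primed initial point and are driven by the same $(B,W)$. The norm $|\cdot|$ is Euclidean, time derivatives at $t=0$ are one-sided, and the constant $C$ may change from line to line.

\section{Main results}\label{sec:main}

It is convenient to add one share of the stock to the option. Set
\[
U:=v+x,\qquad U_e:=v_e+x,\qquad H_s:=\max\{KD_s,\,xM_s\}.
\]
Since $H_s=D_s(K-X_s)^++xM_s$ and $\E[M_\tau]=1$ for bounded stopping times,
\begin{equation}\label{eq:U}
U(t,r,x)=\sup_{\tau\le T-t}\E[H_\tau],\qquad U_e(t,r,x)=\E[H_{T-t}].
\end{equation}
For the same reason, \eqref{eq:DP} holds with $U$ in place of $v$.

\subsection{The stopping set and Lipschitz continuity}
The stopping set is the set where the monotone function $U$ equals its lower bound. It therefore contains an orthant at each of its points.

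\begin{proposition}\label{prop:orth}
We have $U\ge K$ on $\cO$ and $\cD=\{z\in\cO:U(z)=K\}$. If $(\hat t,\hat r,\hat x)\in\cD$, then $\cD$ contains every $(t,r,x)\in\cO$ with $t\ge\hat t$, $r\ge\hat r$ and $x\le\hat x$.
\end{proposition}

\begin{proposition}\label{prop:lip}
The function $U$ is Lipschitz on every compact subset of $\cO$.
\end{proposition}

Both propositions are proved in Section \ref{sec:lip}. They show in particular that $\cD$ is relatively closed in $\cO$.

\subsection{Smoothness of the value function}
Given $\hat z\in\cD$, let
\[
N_\delta:=\{z\in[0,\infty)\times\R^2:|z-\hat z|\le\delta\}.
\]
For small $\delta>0$ this is a compact subset of $\cO$, and we denote by $L(\delta)$ the smallest Lipschitz constant of $U$ on $N_\delta$. The function $L$ is non-decreasing, and it is finite by Proposition \ref{prop:lip}. Let
\[
p:=\P(W_1>1,\ B_1<-1),
\]
which is positive because $|\rho|<1$.

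\begin{proposition}\label{prop:contr}
For each $\hat z\in\cD$ there is $C>0$ such that, for all sufficiently small $\delta>0$,
\begin{equation}\label{eq:contr}
L(\delta^3)\le(1-p)L(\delta)+C\delta.
\end{equation}
\end{proposition}

The theorem of \citet{CDP} is a direct consequence.

\begin{theorem}\label{thm}
Under Assumption \ref{ass}, $v$ belongs to $C^1(\cO)$, and $(v_t,v_r,v_x)=(0,0,-1)$ on $\cD$.
\end{theorem}

Proposition \ref{prop:contr} and Theorem \ref{thm} are proved in Section \ref{sec:C1}.

\section{Monotonicity and Lipschitz continuity}\label{sec:lip}

\begin{proof}[Proof of Proposition \ref{prop:orth}]
Taking $\tau=0$ in \eqref{eq:U} gives $U\ge K$. Conditionally on $W$, the variable $D_{T-t}$ is a positive constant and $M_{T-t}$ has a non-degenerate lognormal law. Hence
\[
v(t,r,x)\ge\E[(KD_{T-t}-xM_{T-t})^+]>0\quad\text{on }\cO.
\]
So $v=(K-x)^+$ is equivalent to $v=K-x$, that is, to $U=K$. Finally, $D_s$ is non-increasing in the initial rate, so \eqref{eq:U} shows that $U$ is non-increasing in $t$ and $r$ and non-decreasing in $x$. On the stated orthant we thus have $K\le U\le U(\hat t,\hat r,\hat x)=K$.
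\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:lip}]
It suffices to work on a product of compact intervals contained in $\cO$. Constants below are uniform on this set.

\emph{Space variables.} Let $r\le r'$. Since $r_s\le r'_s$ and $1-e^{-y}\le y$, every stopping time $\tau\le T$ satisfies
\[
\E|H_\tau-H'_\tau|\le|x-x'|+K\,\E[D_\tau-D'_\tau]\le|x-x'|+K\int_0^T\E\big[D^*(r'_s-r_s)\big]ds.
\]
By \eqref{eq:moments} the integrand is at most $C(r'-r)$: use $D^*=1$ in case (i) and the Cauchy--Schwarz inequality in case (ii). Hence $U$ and $U_e$ are Lipschitz in $(r,x)$, uniformly in $t$.

\emph{The European price.} By dominated convergence $U_e$ is continuous in $t$, so it is continuous on $\cO$. The strong Markov property gives $U_e(z)=\E[D_\nu U_e(Z_\nu)]$ for stopping times $\nu\le T-t$. Therefore $U_e\in C^1(\cO)$ by Lemma \ref{lem:int}.

\emph{Time variable.} Put $A_s:=K\int_0^s|r_u|D_u\,du$, and note that $\E[|r_u|D_u]\le C$ by the Cauchy--Schwarz inequality. The processes $A$ and $KD+A$ are non-decreasing, so
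\[
H+A=\max\{KD+A,\ xM+A\}
\]
is a maximum of two submartingales, and hence a submartingale. Let $t<t'$, $a:=T-t'$ and $b:=T-t$. For a stopping time $\tau\le b$,
\[
H_\tau-H_{\tau\wedge a}=H_{\tau\vee a}-H_a\le(H+A)_{\tau\vee a}-(H+A)_a.
\]
By optional sampling, the right-hand side has expectation at most $\E[H_b-H_a]+\E[A_b-A_a]$. Also $\E[H_{\tau\wedge a}]\le U(t',r,x)$. Taking the supremum over $\tau$ we obtain
\[
0\le U(t,r,x)-U(t',r,x)\le U_e(t,r,x)-U_e(t',r,x)+C(t'-t).
\]
Since $U_e\in C^1(\cO)$, the right-hand side is at most $C(t'-t)$.
\end{proof}

\section{Continuous differentiability}\label{sec:C1}

We start two copies of the state process within distance $\eps$ of $\hat z$ and run them for a time $\eps$. Their difference hardly changes, while each of them moves by an amount of order $\sqrt\eps$. This carries the first copy into the orthant of Proposition \ref{prop:orth} with probability at least $p-o(1)$.

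\begin{proof}[Proof of Proposition \ref{prop:contr}]
Write $\hat z=(\hat t,\hat r,\hat x)$ and fix $\delta_0\in(0,1)$ with $N_{\delta_0}\subset\cO$. On $N_{\delta_0}$ the function $U$ and the coefficients of \eqref{eq:X}--\eqref{eq:r} are bounded and Lipschitz, in both cases of Assumption \ref{ass}. Let $\delta\le\delta_0$ and $\eps:=\delta^3$. Take distinct points $z=(t,r,x)$ and $z'$ in $N_\eps$, and set
\[
h:=|z-z'|,\qquad \eta:=\eps\wedge\inf\big\{s\ge0:|Z_s-\hat z|\vee|Z'_s-\hat z|\ge\delta\big\}.
\]
Both $Z$ and $Z'$ remain in $N_\delta$ on $[0,\eta]$. The constants $C$ below do not depend on $\delta$, $z$ or $z'$, and $\tau_*$ is the optimal stopping time for $z$.

\emph{Step 1: the difference of the two copies.} Let $\Gamma:=\sup_{s\le\eta}|(Z_s-Z'_s)-(z-z')|$, a bounded random variable. Since the coefficients are Lipschitz, Doob's inequality and the It\^o isometry give
\[
\E[\Gamma^2]\le C\,\E\int_0^\eta|Z_s-Z'_s|^2ds\le C\eps\big(h^2+\E[\Gamma^2]\big).
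\]
For small $\delta$ the last term can be absorbed on the left, so $\E[\Gamma^2]\le C\eps h^2$. As $\sqrt\eps\le\delta$, we have
\begin{equation}\label{eq:Gamma}
\sup_{s\le\eta}|Z_s-Z'_s|\le h+\Gamma,\qquad \E[\Gamma]\le C\delta h.
\end{equation}

\emph{Step 2: the chance of exercise.} We claim that
\begin{equation}\label{eq:hit}
\P(\tau_*>\eta)\le1-p+C\delta.
\end{equation}
Since the coefficients are bounded, the same two tools give
\begin{equation}\label{eq:move}
\E\Big[\sup_{s\le\eta}\big(|Z_s-\hat z|^2+|Z'_s-\hat z|^2\big)\Big]\le C\eps.
\end{equation}
By Chebyshev's inequality, $\P(\eta<\eps)\le C\eps/\delta^2=C\delta$. Now freeze the diffusion coefficients at $\hat z$, writing
\begin{equation}\label{eq:euler}
r_\eta-\hat r=\beta(\hat r)W_\eta+\xi_1,\qquad X_\eta-\hat x=\sigma\hat xB_\eta+\xi_2,
\end{equation}
where the error $\xi=(\xi_1,\xi_2)$ is
\begin{align*}
\xi_1&=r-\hat r+\int_0^\eta\alpha(r_s)\,ds+\int_0^\eta\big(\beta(r_s)-\beta(\hat r)\big)dW_s,\\
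\xi_2&=x-\hat x+\int_0^\eta r_sX_s\,ds+\int_0^\eta\sigma(X_s-\hat x)\,dB_s.
\end{align*}
From $|z-\hat z|\le\eps$, $\eta\le\eps$ and \eqref{eq:move} we get $\E|\xi|^2\le C\eps^2$. With $m:=\min\{\beta(\hat r),\sigma\hat x\}>0$, it follows that $\P(|\xi|>m\sqrt\eps)\le C\eps$. By Brownian scaling, the event
\[
\{W_\eps>\sqrt\eps,\ B_\eps<-\sqrt\eps\}\cap\{\eta=\eps\}\cap\{|\xi|\le m\sqrt\eps\}
\]
therefore has probability at least $p-C\delta$. On this event $t+\eta\ge\hat t$, and \eqref{eq:euler} gives $r_\eta\ge\hat r$ and $X_\eta\le\hat x$. Then $Z_\eta\in\cD$ by Proposition \ref{prop:orth}, so $\tau_*\le\eta$. This proves \eqref{eq:hit}.

\emph{Step 3: comparison of the values.} Let $\nu:=\tau_*\wedge\eta$. We apply \eqref{eq:DP} to $U$, as an equality at $z$ and as an inequality at $z'$:
\begin{equation}\label{eq:comp}
U(z)-U(z')\le\E\Big[D_\nu\big(U(Z_\nu)-U(Z'_\nu)\big)+(D_\nu-D'_\nu)\,U(Z'_\nu)\Big].
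\end{equation}
On $\{\tau_*\le\eta\}$ we have $Z_\nu\in\cD$, so $U(Z_\nu)=K\le U(Z'_\nu)$. On the complement we use that $Z_\nu$ and $Z'_\nu$ lie in $N_\delta$. This gives
\[
U(Z_\nu)-U(Z'_\nu)\le L(\delta)(h+\Gamma)\one_{\{\tau_*>\eta\}}.
\]
Both rates are bounded on $[0,\eta]$, so $D_\nu\le1+C\eps$ and $|D_\nu-D'_\nu|\le C\eps(h+\Gamma)$. Moreover, $L(\delta)$ and $U(Z'_\nu)$ are at most $C$. Substituting into \eqref{eq:comp}, and then using \eqref{eq:Gamma} and \eqref{eq:hit}, we find
\[
U(z)-U(z')\le L(\delta)\,h\,\P(\tau_*>\eta)+C\big(\eps h+\E[\Gamma]\big)\le\big((1-p)L(\delta)+C\delta\big)h.
\]
This holds for every ordered pair of distinct points $z,z'\in N_{\delta^3}$, which is \eqref{eq:contr}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm}]
The function $U$ is continuous and $\cC$ is relatively open. The exit time from a cylinder whose closure lies in $\cC$ does not exceed $\tau_*$. Hence $U\in C^1(\cC)$ by \eqref{eq:DP} and Lemma \ref{lem:int}.

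Now let $\hat z\in\cD$. Sending $\delta\downarrow0$ in \eqref{eq:contr} gives $L(0+)\le(1-p)L(0+)$. Since $L(0+)$ is finite, it is zero. Thus
\[
|U(z)-U(\hat z)|\le L(|z-\hat z|)\,|z-\hat z|=o(|z-\hat z|)\quad\text{as }z\to\hat z,
\]
so $U$ is differentiable at $\hat z$ with $\nabla U(\hat z)=0$. In particular, $\nabla U$ exists throughout $\cO$. At any $z\in\cO$ with $|z-\hat z|<\delta$, each partial derivative of $U$ is at most $L(\delta)$ in absolute value. Hence $\nabla U$ is continuous at $\hat z$ too. The theorem follows from $v=U-x$.
\end{proof}

\appendix

\section{Proof of Lemma \ref{lem:int}}\label{app}

The argument is standard, see \citet[p.~131]{PS}. Let $R=[t_1,t_2)\times\Delta$ be a cylinder with $\overline R\subset V$. The generator of $(r_s,X_s)$ is
\[
\cL=\tfrac12\beta(r)^2\partial_{rr}+\rho\sigma x\beta(r)\partial_{rx}+\tfrac12\sigma^2x^2\partial_{xx}+\alpha(r)\partial_r+rx\,\partial_x.
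\]
On $\overline\Delta$ its coefficients are Lipschitz, and it is uniformly elliptic because $\beta>0$, $x>0$ and $|\rho|<1$.

We use the classical existence theorem for the first initial-boundary value problem \citep[Ch.~3, Sec.~4, Thm.~9 and its corollaries]{Friedman}: a linear, uniformly parabolic, homogeneous equation with H\"older coefficients on a cylinder over a ball has, for any continuous data on the parabolic boundary, a classical solution which is continuous on the closed cylinder and takes those data. It provides $w\in C(\overline R)\cap C^{1,2}(R)$ with
\[
w_t+\cL w-rw=0\ \text{ in }R,\qquad w=f\ \text{ on }\overline R\setminus R.
\]
(To include the face $t=t_1$, solve on a cylinder starting earlier, with the lateral data extended constantly in time.)

Let $z\in R$ and let $\nu$ be the exit time of $Z$ from $R$. Apply It\^o's formula to $D_sw(Z_s)$ up to the exit times from smaller cylinders increasing to $R$. Bounded convergence then gives
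\[
w(z)=\E[D_\nu w(Z_\nu)]=\E[D_\nu f(Z_\nu)]=f(z).
\]
Every point of $V$ has such a cylinder as a neighbourhood in $\cO$, so $f\in C^1(V)$.\qed

\end{document}
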